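# The Effective Sample Size of Blockwise Missing Multimodal Data for Bounded-Degree Gaussian Graphical Learning without Conditioning Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for Gaussian graphical models with blockwise missing data rely on pairwise overlap between modalities, together with irrepresentability or eigenvalue conditions. We determine what can be learned when these conditions on the model are removed. Suppose that the graph has degree at most $d$, each neighborhood meets at most $q$ modalities, $d\ge\max(3,q+1)$, and no modality is too small. For every fixed assignment of modalities to subjects, the minimax elementwise error of the partial correlations is $\min\{1,\sqrt{\log p/n_{\rm eff}}\}$, up to a factor $O(\sqrt d)$. The effective sample size $n_{\rm eff}$ is an explicit minimum over quadruples of sets of modalities. When $q=2$, pairwise overlap guarantees the root-$n$ rate for up to four modalities, but only the fourth-root rate for five or more. When each subject lacks one of $M>q$ modalities, in equal proportions, the root-$n$ rate is attainable exactly when $M>4q/3$. The same threshold governs exact graph recovery in that design.

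## 1 INTRODUCTION

In multimodal studies, many subjects lack entire modalities. Graves et al. (2026) estimate a Gaussian graphical model from such data by applying the graphical lasso to a repaired pairwise covariance matrix. Their Theorems 3.2 and 3.3 state root-$n$ elementwise convergence and graph recovery when each pair of modalities is observed in a fixed fraction of the subjects. These theorems assume irrepresentability, and their constants depend on the conditioning of the model.

Related guarantees also depend on the spectrum or on incoherence (Kolar and Xing, 2012; Yu et al., 2020; Zheng and Allen, 2022). Wang et al. (2017) and Risebrow and Berrett (2026) prove lower bounds for regression with missing covariates in which pairwise overlap plays a central role. Vinci et al. (2019) allow pairs that are never observed together, and Dasarathy (2019) limits the number of variables in each measurement.

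With complete data, conditioning assumptions are unnecessary. Misra et al. (2020), the closest earlier work, recover any graph of degree $d$ from $O(d\rho_{\min}^{-2}\log p)$ observations, where $\rho_{\min}$ is the smallest absolute partial correlation on an edge. One might hope to improve the theorems of Graves et al. in the same way. We show how far this is possible. Our lower bounds require the modalities to be large enough (Assumption 1.1).

- For fixed $d\ge\max(3,q+1)$, we find the minimax rate for every deterministic design, with arbitrary block sizes. It is not determined by the pairwise sample sizes.
- We give an estimator that attains this rate in time $np^{O(d)}$.
- We show that designs with fixed proportions have three possible rates: $1$, $(\log p/n)^{1/4}$ and $(\log p/n)^{1/2}$. A finite combinatorial test decides among them.
- We solve exact graph recovery for the balanced design in which each subject lacks one of $M>q$ modalities, when $d\ge q$.

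### 1.1 NOTATION

The $p\ge3$ variables are partitioned into $M$ modalities, and $m(S)$ is the set of modalities that meet $S\subseteq[p]$. The $n$ subjects are independent draws from $N(0,\Sigma)$. For subject $\ell$ we observe the modalities in a nonrandom set $J_\ell\subseteq[M]$. The list $(J_\ell)$ is the *design*. For $A\subseteq[M]$, put
$$n(A)=\#\{\ell:A\subseteq J_\ell\}.$$
The letters $c,C$ denote positive absolute constants, and $C_q$, $O_q$ and similar symbols allow dependence on the subscript. A positive number divided by zero is $\infty$.

### 1.2 GRAPHICAL MODELS AND MINIMAX ERROR

Let $\Omega=\Sigma^{-1}$ have edge set $E(\Omega)$. Define
$$\mathcal N_i=\{j:\Omega_{ij}\ne0\},\qquad \rho_{ij}=\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}.$$
Thus $i\in\mathcal N_i$, and $-\rho_{ij}$ is the partial correlation. For $d,q\ge1$, our parameter space is
$$\mathcal G(d,q)=\{\Omega\succ0:\ |\mathcal N_i|\le d+1\text{ and }|m(\mathcal N_i)|\le q\text{ for all }i\}.$$
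Taking $q=\min(M,d+1)$ gives all models of degree at most $d$. The minimax error $\mathcal R$ is the infimum of those $r$ for which some estimator satisfies
$$\sup_{\Omega\in\mathcal G(d,q)}P\Big(\max_{i<j}|\hat\rho_{ij}-\rho_{ij}|>r\Big)\le\tfrac14 .$$

The following assumption is used only for lower bounds.

**Assumption 1.1.** *Every modality contains at least $52q^2\sqrt p$ variables.*

### 1.3 FRAMES AND THE EFFECTIVE SAMPLE SIZE

**Definition 1.1.** A *frame* is a quadruple $Q=(A_1,A_2,A_3,A_4)$ of subsets of $[M]$, each of size at most $q$, for which there exist
$$a\in A_1\cap A_2\cap A_3,\qquad b\in A_1\cap A_2\cap A_4 .$$
We call $a,b$ *anchors*. Neither the sets nor the anchors need be distinct. Put
$$n_1(Q)=\max\big\{\min(n(A_1),n(A_3)),\ \min(n(A_2),n(A_4))\big\},\qquad n_2(Q)=\max_{k<l}n(A_k\cup A_l),$$
$$n_{\rm eff}=\min_Q\Big\{n_2(Q)+\sqrt{n_1(Q)\log p}\Big\}.\tag{1}$$

To interpret (1), compare a model containing an edge $(i,j)$ of strength $\theta$ with a rival that omits it. The sets $A_1,A_2$ are the modalities needed to compute the regression residuals of $i,j$ in the first model, and $A_3,A_4$ are those needed in the rival. In our least favorable models, a subject who supplies two of these four residuals contributes information of order $\theta^2$. A subject who supplies only one contributes at most order $\theta^4$.

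Let $n_*=\min_{|A|\le q}n(A)$. Frames with four equal sets show that
$$n_{\rm eff}\le2\max(n_*,\log p).\tag{2}$$

## 2 METHODOLOGY

### 2.1 LOCAL PILOT COVARIANCE ESTIMATORS

We use a separate pilot for each small set of variables. Let $\hat\Sigma^S$ be the sample second-moment matrix of $X_S$, computed from the $n(m(S))$ subjects who have all of $S$. For vectors supported on $S$, write
$$\langle v,w\rangle_S=v^T\hat\Sigma^Sw,\qquad \langle v,w\rangle=v^T\Sigma w,$$
with norms $\|\cdot\|_S$ and $\|\cdot\|$. Define
$$\epsilon(S)=18\sqrt{d\log p/n(m(S))},\qquad \epsilon_*=18\sqrt{d\log p/n_*}.$$
A nonempty set $S$ is *usable* if $|S|\le2d+2$ and $\epsilon(S)\le1/10$.

### 2.2 OVERLAP-TESTED NEIGHBORHOODS

A *candidate* for $i$ is a set $U\ni i$ with $|U|\le d+1$ and $|m(U)|\le q$. Its fitted vector $u$ minimizes $\|u\|_U^2$ among vectors supported on $U$ with $u_i=1$. Denote the minimum by $\hat\sigma^2_{i,U}$.

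**Algorithm 1.** If $\epsilon_*>1/10$, return $\hat\rho=0$. Otherwise:

1. Retain a candidate $U$ for $i$ if it passes both tests below.
   - **(T1)** For every candidate $U'$ for $i$,
   $$\hat\sigma^2_{i,U}/(1+\epsilon(U))\le\hat\sigma^2_{i,U'}/(1-\epsilon(U')).$$
   - **(T2)** For every usable $S\supseteq U$ and every $w$ supported on $S\setminus\{i\}$,
   $$|\langle u,w\rangle_S|\le3\epsilon(S)\|u\|_S\|w\|_S.$$
2. For $i<j$, consider retained candidates $U$ for $i$ and $V$ for $j$, with fitted vectors $u,v$. Put
$$r_1=u_j\hat\sigma_{j,V}/\hat\sigma_{i,U},\qquad r_2=v_i\hat\sigma_{i,U}/\hat\sigma_{j,V}.$$
Call $(U,V)$ *compatible* if $j\in U\Leftrightarrow i\in V$ and $|r_1-r_2|\le6\epsilon_*$.
3. Choose a compatible pair maximizing $n(m(U\cup V))$, and set $\hat\rho_{ij}=r_1$. If there is none, set $\hat\rho_{ij}=0$.

Each instance of (T2) requires one regression, so the running time is $np^{O(d)}$. The two tests adapt the variance estimation and support testing phases of Misra et al. (2020). Steps 2 and 3 allow any of the six unions in a frame to certify the estimate.

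### 2.3 THRESHOLDING

With $C_0$ a sufficiently large absolute constant, set
$$\tau=C_0\sqrt{d\log p/n_{\rm eff}},\qquad \hat E=\{(i,j):|\hat\rho_{ij}|>\tau\}.$$

## 3 THEORETICAL FINDINGS

We give a tail condition, matching elementwise bounds, and a result on graph recovery. The proofs are in Appendix A.

### 3.1 TAIL CONDITION

**Lemma 3.1.** *With probability at least $1-2p^{-2}$, every usable $S$ and all $v,w$ supported on $S$ satisfy*
$$|\langle v,w\rangle_S-\langle v,w\rangle|\le\epsilon(S)\|v\|\|w\|.\tag{3}$$

### 3.2 ELEMENTWISE CONVERGENCE

**Theorem 3.2 (Upper Bound).** *For every design and every $\Omega\in\mathcal G(d,q)$, the following hold with probability at least $1-2p^{-2}$.*

1. *$\max_{i<j}|\hat\rho_{ij}-\rho_{ij}|\le\tau$.*
2. *$\hat E\subseteq E(\Omega)$, and $\hat E$ contains every edge with $|\rho_{ij}|>2\tau$.*

These are scale-free versions of the two conclusions in Theorem 3.2 of Graves et al. Our main result shows that both are sharp.

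**Theorem 3.3 (Lower Bound).** *Let Assumption 1.1 hold, let $d\ge3$, and fix any design.*

*(a) Suppose $q\le d-1$, and put $\theta=c\min\{1,\sqrt{\log p/n_{\rm eff}}\}$. For every estimator of $\rho$, there is an $\Omega\in\mathcal G(d,q)$ at which the elementwise error is at least $\theta/2$ with probability at least $1/2$. For every graph estimator, there is an $\Omega\in\mathcal G(d,q)$ at which, with probability at least $1/2$, it includes a false edge or misses an edge with $|\rho_{ij}|\ge\theta$. These matrices can be taken to have condition number at most $C_qn^{18}$.*

*(b) Suppose only that $q\le d+1$. For any frame $Q$ with distinct anchors, the same conclusions hold with $n_{\rm eff}$ replaced by*
$$n_2(Q)+\sqrt{\max\{n(A_1),n(A_2)\}\log p}.$$

Under the assumptions of part (a), every design therefore satisfies
$$c\min\left\{1,\sqrt{\frac{\log p}{n_{\rm eff}}}\right\}\ \le\ \mathcal R\ \le\ C\min\left\{1,\sqrt{\frac{d\log p}{n_{\rm eff}}}\right\}.\tag{4}$$

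### 3.3 GRAPHICAL RECOVERY

The models behind Theorem 3.3 contain some very weak edges. A second construction avoids them. Write $\rho_{\min}=\min_{(i,j)\in E(\Omega)}|\rho_{ij}|$.

**Theorem 3.4 (Graphical Recovery).** *Let $M>q$.*

*(a) Suppose that $M\le4q/3$, $d\ge q$, Assumption 1.1 holds, and no subject is complete. Put $\theta=c_M\min\{1,(\log p/n)^{1/4}\}$. Every graph estimator fails to return $E(\Omega)$, with probability at least $1/2$, at some $\Omega\in\mathcal G(d,q)$ with $\rho_{\min}\ge\theta/3$ and condition number at most $C_M\theta^{-2}$.*

*(b) Suppose that each subject lacks exactly one modality, each modality being absent equally often. Then $\hat E=E(\Omega)$ with probability at least $1-2p^{-2}$ for every $\Omega\in\mathcal G(d,q)$ with*
$$\rho_{\min}\ge C\sqrt d\,(M\log p/n)^{\alpha},\qquad \alpha=\begin{cases}1/4,&M\le4q/3,\\ 1/2,&M>4q/3.\end{cases}$$

**Remark:** A fourth root also appears in Misra et al. (2020), as an upper bound for their simpler algorithm SLICE. With complete data their algorithm DICE removes it. In part (a), no algorithm can.

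## 4 RESULTS FOR SPECIFIC MISSING PATTERNS

In this section Assumption 1.1 holds, $d\ge3$, and $n\ge\log p$. Implied constants may depend on $d$, $M$ and any fixed pattern proportions. A set of modalities is *covered* if some subject has all of them.

**Corollary 4.1 (Three Rates).** *Let $q\le d-1$, and let each pattern in the design occur in a fixed positive proportion. If some set of at most $q$ modalities is uncovered, then $\mathcal R\asymp1$. Otherwise,*
$$\mathcal R\asymp\begin{cases}(\log p/n)^{1/4}&\text{if some frame has all six pairwise unions uncovered},\\(\log p/n)^{1/2}&\text{if no frame does.}\end{cases}$$
*In the fourth-root case, adding $n_c\le n$ complete subjects gives $n_{\rm eff}\asymp n_c+\sqrt{n\log p}$.*

In that case, all $n$ incomplete subjects together are worth only about $\sqrt{n\log p}$ complete ones.

**Corollary 4.2 (Pairwise Overlap).** *Let $q=2$ and $M\ge2$, so that $n_*$ is the smallest pairwise overlap. If $M\le4$, every design has $\mathcal R\asymp\min\{1,\sqrt{\log p/n_*}\}$. If $M\ge5$ and subjects are divided equally among the pairs of modalities, then $n_*\asymp n$ but $\mathcal R\asymp(\log p/n)^{1/4}$.*

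**Corollary 4.3 (Balanced Patterns).** *Let $2\le q\le\min(M,d+1)$, and divide the subjects equally among the $k$-subsets of $[M]$. Define*
$$\psi(M,q)=\min\Big\{M,\ \frac{4q+3M}6,\ \frac{8q+M}6,\ 2q\Big\}.$$

1. *If $k<q$, then $\mathcal R\asymp1$.*
2. *If $q\le k\le\psi-11$, then $\mathcal R\asymp(\log p/n)^{1/4}$.*
3. *If $k\ge\lfloor\psi\rfloor$, then $\mathcal R\asymp(\log p/n)^{1/2}$.*
4. *If $k=M-1\ge q$, the exponent is $1/4$ when $M\le4q/3$, and $1/2$ otherwise.*

This corollary includes the class of all graphs of degree at most $d$. For that class, the threshold in part 4 is $4(d+1)/3$ modalities.

## 5 DISCUSSION

Under pairwise overlap alone, no change of pilot, penalty or threshold gives the guarantees of Graves et al. uniformly over sparse models. Formula (1) identifies the overlap that replaces their conditioning assumptions. Our hard models become ill-conditioned as $n$ grows, so the lower bounds do not apply to classes with a fixed eigenvalue bound.

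Three questions remain. The two sides of (4) differ by $\sqrt d$. When $q\in\{d,d+1\}$, our bounds need not match for arbitrary designs. Finally, we have not characterized exact recovery under a minimum edge strength for general designs.

## A PROOFS

### A.1 TAIL CONDITION

All singular values of an $N\times s$ standard Gaussian matrix, $N\ge s$, lie within $\sqrt s+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this to the whitened observations on a usable $S$, with $x^2=(4d+8)\log p$.

Since $\sqrt{|S|}+x\le6\sqrt{d\log p}$, the whitened pilot differs from the identity by at most $2\epsilon(S)/3+\epsilon(S)^2/9\le\epsilon(S)$ in operator norm. A union bound over at most $p^{2d+2}$ sets proves Lemma 3.1. ∎

### A.2 THEOREM 3.2

If $\epsilon_*>1/10$, then (2) gives $\tau\ge1$ for large $C_0$, and the theorem is trivial. Assume that $\epsilon_*\le1/10$ and that (3) holds. The algorithm is invariant under positive rescaling of the variables, so assume that every $\Omega_{ii}=1$. The $i$th column $y_i$ of $\Omega$ then satisfies
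$$\langle y_i,w\rangle=w_i,\qquad\|y_i\|=1.$$
Write the fitted vector of a candidate $U$ as $u=y_i+\delta$. Since $\delta_i=0$,
$$\|u\|^2=1+\|\delta\|^2,\qquad |\delta_j|=|\langle\delta,y_j\rangle|\le\|\delta\|,\qquad \hat\sigma^2_{i,U}\ge(1-\epsilon(U))(1+\|\delta\|^2).\tag{5}$$

**Step 1: the true neighborhoods are compatible.** Take $U=\mathcal N_i$. Then $\hat\sigma_{i,U}^2\le\|y_i\|_U^2\le1+\epsilon(U)$, which together with (5) gives (T1).

The normal equations give $\langle u,\delta\rangle_U=0$. Hence $\|\delta\|^2=\langle u,\delta\rangle\le\epsilon(U)\|u\|\|\delta\|$. For $S,w$ as in (T2), we have $\langle u,w\rangle=\langle\delta,w\rangle$ and $\epsilon(U)\le\epsilon(S)$. Therefore
$$|\langle u,w\rangle_S|\le2\epsilon(S)\|u\|\|w\|\le3\epsilon(S)\|u\|_S\|w\|_S,$$
which is (T2).

These bounds also give $\|\delta\|\le1.01\epsilon_*$ and $|\hat\sigma^2_{i,U}-1|\le\epsilon_*$. For $(\mathcal N_i,\mathcal N_j)$, both $r_1$ and $r_2$ are thus within $3\epsilon_*$ of $\rho_{ij}$. This pair is compatible.

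**Step 2: bounds from single neighborhoods.** Let $(U,V)$ be the selected pair, with $u=y_i+\delta$ and $v=y_j+\eta$. Test (T1) against $\mathcal N_i$ gives
$$\hat\sigma^2_{i,U}\le(1+\epsilon(U))\frac{1+\epsilon(\mathcal N_i)}{1-\epsilon(\mathcal N_i)}.$$
Combining this with (5), and arguing likewise for $j$, we get
$$\|\delta\|^2\le C\{\epsilon(U)+\epsilon(\mathcal N_i)\},\qquad\|\eta\|^2\le C\{\epsilon(V)+\epsilon(\mathcal N_j)\}.\tag{6}$$
Both residual variances are $1+O(\epsilon_*)$. Hence $r_1=\rho_{ij}+\delta_j+O(\epsilon_*)$ and $r_2=\rho_{ij}+\eta_i+O(\epsilon_*)$. Compatibility yields
$$|\hat\rho_{ij}-\rho_{ij}|\le\min(|\delta_j|,|\eta_i|)+C\epsilon_*.\tag{7}$$

**Step 3: bounds from unions.** We claim that
$$|\hat\rho_{ij}-\rho_{ij}|\le C\{\epsilon(S)+\epsilon_*\}\tag{8}$$
whenever $S$ is the union of two of $U,V,\mathcal N_i,\mathcal N_j$. If $S$ is not usable, this follows from (5)–(7). If $S\supseteq U$ is usable, then (T2) and (3) give
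$$|\langle\delta,w\rangle|\le C\epsilon(S)\|w\|\quad\text{for all }w\text{ supported on }S\setminus\{i\}.$$
Apply this inequality with the following choices.

| $S$ | $w$ | $\langle\delta,w\rangle$ |
|---|---|---|
| $U\cup\mathcal N_i$ | $\delta$ | $\langle\delta,\delta\rangle$ |
| $U\cup\mathcal N_j$ | $y_j-\rho_{ij}u$ | $\delta_j-\rho_{ij}\langle\delta,\delta\rangle$ |
| $U\cup V$ | $v-v_iu$ | $\delta_j+\langle\delta,\eta\rangle-v_i\langle\delta,\delta\rangle$ |

The first row gives $\|\delta\|\le C\epsilon(S)$. In the other rows $\|w\|\le C$, and the quadratic terms are $O(\epsilon_*)$ by (6). Each row therefore proves (8), by (7).

The unions $V\cup\mathcal N_j$ and $V\cup\mathcal N_i$ are handled in the same way, bounding $\eta_i$. Finally, the selection rule and Step 1 give $\epsilon(U\cup V)\le\epsilon(\mathcal N_i\cup\mathcal N_j)$, which handles the sixth union.

**Step 4: the frame.** If $j\notin U\cup\mathcal N_i$, then $\hat\rho_{ij}=\rho_{ij}=0$. If $j\in\mathcal N_i$, then
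$$Q=(m(\mathcal N_i),m(\mathcal N_j),m(U),m(V))$$
is a frame, anchored at the modalities of $i$ and $j$. Otherwise $j\in U$ and $i\in V$, and we obtain a frame by exchanging the first two sets with the last two. By (5)–(8),
$$|\hat\rho_{ij}-\rho_{ij}|\le C\epsilon_*+C\min\left\{\Big(\frac{d\log p}{n_1(Q)}\Big)^{1/4},\Big(\frac{d\log p}{n_2(Q)}\Big)^{1/2}\right\}.$$
By (1), (2) and $n_*\ge\log p$, this is at most $\tau$. The statement about $\hat E$ follows. ∎

### A.3 THEOREM 3.3

A *component* is a set of variables with modality labels and two nonsingular centered Gaussian laws, called states 0 and 1. Let $D(J)$ be the Kullback–Leibler divergence of state 1 relative to state 0 when only the modalities in $J$ are observed.

We use three standard facts. The last two follow from the formula for the Gaussian divergence.

- **(F1)** Revealing more variables cannot decrease the divergence.
- **(F2)** If both covariances have spectrum in $[1/2,2]$, the divergence is at most a constant times their squared Frobenius distance.
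- **(F3)** Suppose the dimension and the divergence are bounded. Perturbing both covariances by factors $1\pm\eta$ in the positive semidefinite order, with $\eta\le1/2$, changes the divergence by $O(\eta)$.

**Lemma A.1.** *Let Assumption 1.1 hold. Suppose a component has at most $26q^2$ variables and $\sum_\ell D(J_\ell)\le\frac18\log p$. Place $r=\lceil\sqrt p\rceil$ independent copies among the $p$ variables, and make all other variables independent standard normals. Let $P_g$ be the law of the data when only copy $g$ is in state 1. Every estimator of $g$ errs with probability at least $1/2$ under some $P_g$.*

*Proof.* Assumption 1.1 provides room for the copies and implies $r\ge52$. Let $P_0$ have all copies in state 0. Then $\mathrm{KL}(P_g\|P_0)\le\frac14\log r$, which bounds the mutual information for uniform $g$. Fano's inequality gives error probability at least $3/4-\log2/\log r\ge1/2$. ∎

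Fix a frame $Q$ with anchors $a,b$, and let $0<\theta\le1/4$. In part (a), take $Q$ attaining (1).

**Step 1: two laws in the plane.** Put
$$f_1=(1,\theta)^T,\quad f_2=(\theta,1)^T,\quad f_3=(1,0)^T,\quad f_4=(0,1)^T,\qquad \Gamma_1=\begin{pmatrix}1&\theta\\\theta&1\end{pmatrix}^{-1}.$$
Call one index in $\{1,3\}$ and one in $\{2,4\}$ *matched*. In part (a), choose from each pair an index with the larger $n(A_k)$. In part (b), choose 3 and 4. Define a diagonal matrix $\Gamma_0$ as follows.

| Matched indices | Diagonal of $\Gamma_0$ |
|---|---|
| 1, 2 | $(1,1)/(1+\theta^2)$ |
| 3, 4 | $(1,1)/(1-\theta^2)$ |
| 1, 4 | $(1-2\theta^2,1)/(1-\theta^2)$ |
| 3, 2 | $(1,1-2\theta^2)/(1-\theta^2)$ |

Substitution shows that $f_k^T\Gamma_0f_k=f_k^T\Gamma_1f_k$ for matched $k$, and that both sides are $1+O(\theta^2)$ for every $k$.

In state $h$, let $z\sim N(0,\Gamma_h)$. By (F2), the divergence for $z$ is $O(\theta^2)$. The divergence for $f_k^Tz$ is $O(\theta^4)$, and it is zero if $k$ is matched.

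**Step 2: distributing the plane among modalities.** We use a Gaussian form of additive secret sharing (Ito et al., 1987). In part (a), let $G_k=A_k$. In part (b), let
$$G_1=A_1\setminus\{a,b\},\quad G_2=A_2\setminus\{a,b\},\quad G_3=A_3\setminus\{a\},\quad G_4=A_4\setminus\{b\},$$
and replace any empty $G_k$ by $A_k$.

Let $R$ be large. Take $\gamma,e\in\mathbb R^2$ and $(g_{ks})_{k\le4,\,s\in G_k}$ to be independent standard normals, independent of $z$. Define
$$\mu_k=Rf_k^T\gamma+e_k/R\quad(k=1,2),\qquad \mu_k=Rf_k^T\gamma\quad(k=3,4).$$
For $s\in G_k$, place in modality $s$ the *share*
$$w_{ks}=\mu_k/|G_k|+R^2(g_{ks}-\bar g_k),$$
where $\bar g_k$ is the mean over $G_k$. The shares in group $k$ sum to $\mu_k$, and $w$ has the same law in both states. Place $x_1$ in modality $a$ and $x_2$ in modality $b$, where
$$x=z+\begin{cases}(\mu_3,\mu_4)^T,&h=0,\\ \Gamma_1(\mu_1,\mu_2)^T,&h=1.\end{cases}$$
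Equivalently,
$$x=z+R\gamma+h\Gamma_1e/R.\tag{9}$$

The vector $(x,w)$ is an invertible linear image of $z,\gamma,e$ and all but one of the contrasts $g_{ks}-\bar g_k$ in each group. The map has norm $O_q(R^2)$ and its inverse has norm $O_q(R)$. Hence the precision matrix $\Theta^h$ of $(x,w)$ has spectrum in $[c_qR^{-4},C_qR^2]$.

The conditional density of $x$ given $w$ determines the rows of $\Theta^h$ belonging to $x$.

- In state 0, $x_1$ is adjacent only to group 3, and $x_2$ only to group 4.
- In state 1, the terms of the precision form involving $x$ are $x^T\Gamma_1^{-1}x-2x_1\mu_1-2x_2\mu_2$. Thus $x_1,x_2$ are adjacent to each other and to groups 1 and 2, respectively.

Each of these neighborhoods has its modalities in the corresponding $A_k$. The degrees are at most $q+1$ in part (a), and at most $\max(3,q-1)$ in part (b), so they are at most $d$. Moreover, $\rho_{x_1x_2}=h\theta$.

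**Step 3: the information in one subject.** We claim that
$$D(J)\le C\theta^2\,\mathbf 1\{J\supseteq A_k\cup A_l\text{ for some }k<l\}+C\theta^4\,\mathbf 1\{J\supseteq A_k\text{ for some unmatched }k\}+O_q(1/R).\tag{10}$$

Conditioning on $w$ in (9) shows that the full divergence is $O(\theta^2+R^{-2})$. This proves (10) when the first indicator is one.

In part (b), suppose that $a\notin J$, and reveal $(w,x_2)$. Given $w$, the variable $x_2$ has the same variance in both states, and its means differ by $(\Gamma_1e)_2/R$. Thus $D(J)=O(R^{-2})$. The case $b\notin J$ is symmetric.

In all remaining cases, $G_k\subseteq J$ if and only if $A_k\subseteq J$, and this holds for at most one $k$. Reveal $x$, the complete group $k$ if there is one, and all but one unobserved share of every other group. An invertible linear map, the same in both states, takes these variables to:

- $x/R$;
- $w_{ls}/R^2$, for all but one share in each of the four groups;
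- $f_k^Tx-\mu_k$, if group $k$ is complete.

Up to errors of order $1/R$ in $L^2$, these are $\gamma$, the contrasts $g_{ls}-\bar g_l$, and $f_k^Tz$. The three blocks are independent, and their covariances have eigenvalues at least $c/q$. Only the last block depends on the state. Step 1, (F1) and (F3) now give (10).

**Step 4: making the other rows sparse.** The shares may have large degree. We apply the usual device of replacing a vertex by a path.

Let $\mathcal V$ index the at most $4q+2$ variables $(x,w)$. Replace each share $u$ by a path of variables $(\xi_{uv})_{v\in\mathcal V}$, all in the modality of $u$. For $u\in\{x_1,x_2\}$, let every $\xi_{uv}$ denote the single variable $u$. Define the new precision form by
$$F_h(\xi)=\sum_{u,v\in\mathcal V}\Theta^h_{uv}\xi_{uv}\xi_{vu}+R^{14}\sum_{\text{path edges}}(\xi_{uv}-\xi_{uv'})^2.$$

A path variable has at most two neighbors on its path and one elsewhere. Its degree is therefore at most 3, and its neighborhood meets at most two modalities. If $q=1$, the whole component lies in one modality. The variables $x_1,x_2$ keep their degrees, neighboring modalities and $2\times2$ precision block. There are at most $2+4q(4q+2)\le26q^2$ variables.

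Change coordinates to $\bar\xi_u=\xi_{uu}$ and the vector $\zeta$ of path differences multiplied by $R^7$. This change acts within modalities and does not depend on $h$. Since $\xi_{uv}=\bar\xi_u+O_q(R^{-7}\|\zeta\|_2)$, the spectral bounds on $\Theta^h$ give
$$F_h=\bar\xi^T\Theta^h\bar\xi+\|\zeta\|_2^2+O_q(R^{-5})\big(\|\bar\xi\|_2^2+\|\zeta\|_2^2\big)=\big(1+O_q(1/R)\big)\big(\bar\xi^T\Theta^h\bar\xi+\|\zeta\|_2^2\big).$$
Thus $F_h$ is positive definite for large $R$. Up to factors $1+O_q(1/R)$, its covariance is that of the old component together with independent standard normals. This comparison passes to all marginals, so (10) remains valid by (F3). In the original coordinates, the spectrum of $F_h$ lies in $[c_qR^{-4},C_qR^{14}]$.

**Step 5: conclusion.** Take $R=C_qn$ with $C_q$ large. In part (a), summing (10) gives
$$\sum_\ell D(J_\ell)\le6C\theta^2n_2(Q)+2C\theta^4n_1(Q)+\tfrac1{10}.$$
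The choice of $\theta$ gives $\theta^2n_2(Q)\le c^2\log p$ and $\theta^4n_1(Q)\le c^4\log p$. For small $c$, the sum is at most $\frac18\log p$. Part (b) is the same with $\max\{n(A_1),n(A_2)\}$ in place of $n_1(Q)$.

All models in Lemma A.1 belong to $\mathcal G(d,q)$ and have condition number $O_q(n^{18})$. Among the $r$ pairs $(x_1,x_2)$, the $g$th has $\rho=\theta$ and the others are nonedges. An estimator with elementwise error below $\theta/2$ identifies $g$. So does a graph with no false edges that contains every edge of strength at least $\theta$. Lemma A.1 completes the proof. ∎

### A.4 THEOREM 3.4

**Part (a).** Since $4(M-q)\le M$, we can partition $[M]$ into sets $S_1,\dots,S_4$, each of size at least $M-q\ge1$. Let $v,w\in\mathbb R^M$ be the indicators of $S_1\cup S_2$ and $S_3\cup S_4$. Throughout, $c_M$ is sufficiently small.

For $k=1,2$, choose $\theta_k\in[\theta/2,\theta]$ such that
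$$\theta_k/(1-\theta_k^2|S_k||S_{k+2}|)=\theta.$$
Let $H$ be symmetric, equal to $\theta_k$ on $S_k\times S_{k+2}$ and its transpose, and zero elsewhere. Put $B=(I-H)^{-1}$. The Neumann series shows that $B$ equals $\theta$ on $S_1\times S_3$ and $S_2\times S_4$. Its four diagonal blocks are $I+O_M(\theta^2)$, and its other blocks vanish.

Give each modality $u$ two variables $x_u,y_u$. In state $h$, their precision matrix is
$$\begin{pmatrix}T_h+B&-I\\-I&I-H\end{pmatrix},\qquad T_h=vv^T+ww^T-h\theta(vw^T+wv^T)+\theta^2I.$$
Its quadratic form is $x^TT_hx+(y-Bx)^TB^{-1}(y-Bx)$. Since $T_h\succeq\theta^2I$, it is positive definite with condition number $O_M(\theta^{-2})$.

The entries of $T_h+B$ are $(1-h)\theta$ on $S_1\times S_3$ and $S_2\times S_4$. They are $-h\theta$ on $S_1\times S_4$ and $S_2\times S_3$. The two graphs therefore differ, and every neighborhood avoids one entire $S_k$. Each neighborhood meets at most $q$ modalities, and each degree is at most $q$. The diagonal entries are $1$ or $2+O_M(\theta^2)$, so $\rho_{\min}\ge\theta/3$.

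Suppose modality $u$ is missing, and reveal all other variables, denoted by $Y$. By symmetry, take $u\in S_3\cup S_4$. Put $s=v^Tx$ and $t=w^Tx$, so that $s$ is a function of $Y$. In state 0 both have variance at most one, and
$$\sigma^2:=\operatorname{Var}(t\mid Y)=\operatorname{Var}(x_u\mid Y)=\frac1{B_{uu}+\theta^2}=1-O_M(\theta^2).$$
Hence $\hat t=E(t\mid Y)$ has variance $O_M(\theta^2)$ in state 0.

The full likelihood ratio is proportional to $e^{\theta st}$. The likelihood ratio of $Y$ is therefore proportional to
$$\exp\big(\theta s\hat t+\tfrac12\theta^2\sigma^2s^2\big).$$
After whitening $Y$ in state 0, this quadratic form has Frobenius norm $O_M(\theta^2)$. By (F1) and (F2), $D(J)\le C_M\theta^4$ for every $J\ne[M]$. Lemma A.1 applies, and its $r$ models have distinct graphs. This proves (a).

**Part (b).** A modality lying in $\nu=0,1,2,3,4$ sets of a frame lies in $0,3,5,6,6$ of the pairwise unions, respectively. This number is at most $\min\{6,\nu+3,2\nu+1,3\nu\}$. Summing over modalities and using $\sum\nu\le4q$ gives
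$$\min_{k<l}|A_k\cup A_l|\le\lfloor\psi(M,q)\rfloor.\tag{11}$$
If $M>4q/3$, then $\psi<M$, so $n_{\rm eff}\ge n/M$. In all cases $n_*\ge n/M$, so $n_{\rm eff}\ge\sqrt{(n/M)\log p}$. Theorem 3.2 gives both claims. ∎

### A.5 COROLLARIES

**Corollary 4.1.** An uncovered set of size at most $q$, repeated four times, gives $n_{\rm eff}=0$. Otherwise every frame has $n_1(Q)\asymp n$, while $n_2(Q)$ is either zero or of order $n$. Adding complete subjects increases both counts by $n_c$. Apply (1) and (4). ∎

**Corollary 4.2.** Let $M\le4$. A frame with distinct anchors has $A_1=A_2=\{a,b\}$. If instead $a=b$, each of its four sets lies in one of at most three pairs containing $a$, so two lie in the same pair. In both cases $n_2(Q)\ge n_*$, and (2) and (4) give the rate.

For $M\ge5$, the frame $(\{1,2\},\{1,3\},\{1,4\},\{1,5\})$ has no covered union. Apply Corollary 4.1. ∎

**Corollary 4.3.** The upper bounds follow from Theorem 3.2 and (11). For the lower bounds we apply Theorem 3.3(b). Four copies of a $q$-set give parts 1 and 3.

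For the other parts, build frames from disjoint blocks of modalities. A block of type $\nu$ has one modality for each $\nu$-subset of $\{1,2,3,4\}$, placed in exactly those sets of the frame.

| Type | Modalities used | Added to each set | Added to each union |
|---|---|---|---|
| 1 | 4 | 1 | 2 |
| 2 | 6 | 3 | 5 |
| 3 | 4 | 3 | 4 |
| 4 | 1 | 1 | 1 |

Allow fractional numbers $\beta_\nu$ of blocks for the moment. The following choices use at most $M$ modalities, give sets of size $q$, and give unions of size $\psi(M,q)$.

| Range | Block counts (others zero) |
|---|---|
| $q\le M\le4q/3$ | $\beta_3=M-q,\ \beta_4=4q-3M$ |
| $4q/3\le M\le2q$ | $\beta_2=(3M-4q)/6,\ \beta_3=(2q-M)/2$ |
| $2q\le M\le4q$ | $\beta_1=(M-2q)/2,\ \beta_2=(4q-M)/6$ |
| $M\ge4q$ | $\beta_1=q$ |

For part 2, place two distinct anchors in all four sets, apply the table to $(M-2,q-2)$, and round the counts down. Rounding removes fewer than 9 modalities from each union. Every union therefore has size greater than
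$$2+\psi(M-2,q-2)-9\ge\psi(M,q)-11\ge k,$$
so $n_2(Q)=0$.

For part 4 with $q<M\le4q/3$, the first row has integer counts and makes every union equal to $[M]$. It includes a block of type 3, which supplies distinct anchors. Again $n_2(Q)=0$. When $M>4q/3$, we have $\lfloor\psi\rfloor\le M-1$, and part 3 applies. ∎
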